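# Sharp convergence rates and a failure of steering for the $L_1$ penalty DCA in state constrained optimal control

Claude

*Autonomous unpublished manuscript*

## Abstract

We study how fast the boosted steering exact penalty DCA can converge for optimal control problems with pure state constraints when its convex subproblems are solved exactly. For minimum energy problems in Mayer form satisfying Slater's condition, we obtain lower bounds that hold for every penalty updating rule. Suppose that the method starts from the optimal control of the problem without the state constraint, and that the line search steps do not exceed the initial penalty parameter. Then the best attainable $L^2$ error of the control after $N$ iterations is of order $N^{-1/2}$ in the worst case and of order $N^{-3/2}$ for the Bryson–Denham problem. The first lower bound extends to bounded runs for a class of nonsmooth control-affine systems whose optimal control has a jump. We also give a scalar example in which the steering rules, used from the zero initial guess without line search, produce a feasible non-critical limit for all admissible values of their parameters. For minimum energy problems, an $L_\infty$ penalty on the state constraint alone gives linear convergence of the method without line search, if the initial penalty parameter is large enough.

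## 1 Introduction

Exact penalty methods of DC (Difference-of-Convex functions) optimisation replace a constrained problem by a sequence of convex ones. The penalty parameter can be adjusted by the steering rules of Byrd et al. [6, 7], which were adapted to the DC algorithm (DCA) by Strekalovsky [14] and Dolgopolik [11]. In [12] Dolgopolik combined these rules with a line search and obtained a method, called B-STEP-DCA, for nonsmooth optimal control problems with state constraints.

The main convergence theorem [12, Thm. 4] says that limit points of this method are approximately critical, provided the penalty parameter stays bounded and some further assumptions hold. It gives no rate of convergence. The behaviour of the penalty parameter and of the multipliers, for which pure and mixed constraints must be treated separately, is posed as an open problem in [12, Remark 1].

The multiplier of a pure state constraint is a measure. For convex problems the $L_\infty$ penalty is exact under Slater's condition, while exactness of the $L_1$ penalty is guaranteed when the multiplier has a bounded density [10]. If the multiplier has an atom, the $L_1$ penalty parameter has to tend to infinity. This fact alone does not limit the speed of the method, since the parameter may grow arbitrarily fast.

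Our aim is to show that there is a limit which no choice of the parameter can overcome. A subproblem with parameter $c$ has a multiplier of density at most $c$. However, the convexified nonlinear dynamics act as a proximal term whose weight is also of order $c$. The two factors cancel, so one iteration adds only a bounded amount to the density carried by the iterate. We prove the following results, all for exactly solved subproblems.

1. For a class of nonsmooth control-affine systems, the Lipschitz constant of the control grows at most linearly along bounded runs with a Lipschitz initial control and line search steps at most one. A control with a jump is therefore approached no faster than $N^{-1/2}$ in $L^2$ (Theorem 1).
2. For minimum energy problems in Mayer form, started from the control that ignores the state constraint, we bound the error from both sides in terms of approximation of the multiplier by bounded densities. With line search steps not exceeding the initial parameter, the optimal rate is $N^{-1/2}$ in the worst case and $N^{-3/2}$ for the Bryson–Denham problem (Theorems 2 and 3).
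3. The steering rules need not converge to a solution at all. For a scalar problem of this class, every run from zero without line search converges to a feasible non-critical point (Theorem 4). Thus, boundedness of the penalty parameter cannot be omitted from [12, Thm. 4], and it does not follow from Slater's condition.
4. In the same class, with an $L_1$ penalty on the dynamics and an $L_\infty$ penalty on the state constraint, the steered method without line search converges linearly, if the initial parameter is large enough (Theorem 5). The other three combinations of these norms, all allowed in [12, Remark 4], lack this property.

Worst-case rates of the DCA for unconstrained problems were established in [1, 13]. For minimum energy problems the method reduces to a diagonal proximal scheme of the kind studied by Cabot [8] and Attouch et al. [2]; see [3] for recent rates. Our upper estimate uses the standard one-step inequality for such schemes. The closest idea for the lower bounds is due to Chizat [9], who obtained tight rates for gradient methods on spaces of measures by quantifying how well the iterates can approximate Dirac masses.

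Well-known examples of convergence to non-stationary points concern interior point methods [16]. For a finite dimensional penalty SQP method with related updates, infinitely many updates can lead to a feasible limit only if a constraint qualification fails there [5]. We are not aware of earlier lower bounds for the penalty DCA in optimal control that hold for all penalty sequences, or of an earlier example like the one in Theorem 4.

Section 2 recalls the method, and Section 3 treats control-affine systems. Sharp rates are derived in Section 4. Section 5 analyses the steering rules, and Section 6 deals with the choice of the penalty term.

## 2 Problem formulation and the method

Let $X = W^{1,\infty}([0,T];\mathbb R^n)\times L^\infty([0,T];\mathbb R^m)$, with the norm $\|z\|_X=\|x\|_\infty+\|\dot x\|_\infty+\|u\|_\infty$ for $z=(x,u)$. We write $\|\cdot\|$ for the $L^2$ norm and put $[a]_+=\max\{a,0\}$. Given a convex set $X_0\subseteq X$, consider the problem

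$$
\begin{aligned}
&\underset{z\in X_0}{\text{minimise}}\quad J(z)=\int_0^T F_0(x,u,t)\,dt+f_0(x(0),x(T))\\
&\text{subject to}\quad \dot x^{(i)}=F_i(x,u,t),\ \ 1\le i\le n,\qquad \Xi_j(x,t)\le 0,\ \ 1\le j\le \ell .
\end{aligned}\tag{$\mathcal P$}
$$

Here $f_0$ is convex, $F_i=G_i-H_i$ and $\Xi_j=p_j-q_j$. The functions $G_i,H_i,p_j,q_j$ are convex in $(x,u)$, measurable in $t$, and bounded on bounded sets. The $L_1$ penalty term is

$$
\varphi(z)=\sum_i\int_0^T|\dot x^{(i)}-F_i|\,dt+\sum_j\int_0^T[\Xi_j]_+\,dt .
$$

A superscript $k$ denotes the linearisation of a convex function at the iterate $z_k$, formed with any measurable choice of subgradients. Put

$$
\Gamma_k(z)=\sum_i\int_0^T\max\{\dot x^{(i)}+H_i-G_i^k,\ -\dot x^{(i)}+G_i-H_i^k\}\,dt+\sum_j\int_0^T[p_j-q_j^k]_+\,dt,
$$

$$
Q_{k,c}(z)=\int_0^T(G_0-H_0^k)\,dt+f_0(x(0),x(T))+c\,\Gamma_k(z).
$$

Up to an additive constant, $Q_{k,c}$ is the convex majorant used in [12]. Let $z_k[c]$ be a minimiser of $Q_{k,c}$ on $X_0$, and let $\Gamma_k^*=\inf_{X_0}\Gamma_k$. Note that $\Gamma_k(z_k)=\varphi(z_k)$.

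**Definition 1.** A *run* is an infinite sequence $\{z_k\}\subset X_0$ such that

$$
z_{k+1}=z_k[c_{k+1}]+\alpha_k\big(z_k[c_{k+1}]-z_k\big)
$$

for some numbers $0<c_0\le c_1\le\dots$ and $\alpha_k\ge0$. We denote $S_N=\sum_{k=0}^{N-1}(1+\alpha_k)$.

The numbers $c_k$ and $\alpha_k$ may be chosen with full knowledge of the solution. If $\alpha_k\le\overline\alpha$, then $S_N\le(1+\overline\alpha)N$. A run *without line search* has $\alpha_k\equiv0$.

B-STEP-DCA selects $c_{k+1}$ with the use of parameters $\eta_1,\eta_2\in(0,1)$ and $\varepsilon_\varphi,\varepsilon_{feas},\varkappa>0$. It starts from $c=c_k$ and applies the following two rules, which are Steps 1–3 and Step 4 in [12].

**(R1)** This rule is used only if $\Gamma_k(z_k[c_k])>\varepsilon_\varphi$. If $\Gamma_k^*<\varphi(z_k)$, increase $c$ until $\varphi(z_k)-\Gamma_k(z_k[c])\ge\eta_1(\varphi(z_k)-\Gamma_k^*)$. Otherwise, increase $c$ until $\Gamma_k(z_k[c])\le\varphi(z_k)+\varepsilon_{feas}$.

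**(R2)** Increase $c$ until

$$
\Theta_k(c):=Q_{k,c}(z_k)-Q_{k,c}(z_k[c])-\eta_2c\,\big(\varphi(z_k)-\Gamma_k(z_k[c])\big)\ge0,
$$

and put $c_{k+1}=c$.

No increase is made if the required inequality already holds. Each increase is by at least $\varkappa$ and is otherwise arbitrary. We call such a run *steered*. The loops are finite whenever $J+c_0\varphi$ is bounded below on $X_0$ [12, Thm. 1].

## 3 A lower bound for control-affine systems

**Assumption 1.** The set $X_0$ restricts only the end-points $(x(0),x(T))$. There is $R>0$ such that for $|x|,|u|<R$ and $0\le i\le n$ the functions $G_i$ and $H_i$ are differentiable in $u$, with

$$
\nabla_uG_i=A_iu+a_i(x,t),\qquad \nabla_uH_i=B_iu+b_i(x,t).
$$

Here $A_i,B_i$ are constant positive semidefinite matrices and $a_i,b_i$ are Lipschitz continuous. Moreover, $A_0\succeq B_0$, $A_i=B_i$ for $i\ge1$, and $A:=A_1+\dots+A_n$ is positive definite.

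Thus, the system is affine and the cost is convex in the control. The drift, the state cost and the state constraints may be arbitrary nonsmooth DC functions. For a scalar control, one bilinear term written as $xu=\frac14(x+u)^2-\frac14(x-u)^2$ already gives $A\succ0$. This condition also holds for the usual decompositions in which $H_i$ is a positive multiple of $|x|^2+|u|^2$.

**Theorem 1.** *Let Assumption 1 hold. Consider a run such that $u_0$ is Lipschitz continuous, $\sup_k\|z_k\|_X<R$, and $(\alpha_k-1)A_0\preceq2c_{k+1}A$ for all $k$ (for instance, $\alpha_k\le1$). Then*

$$
\operatorname{Lip}(u_N)\le C S_N\qquad\forall N\ge1,
$$

*where $C$ depends only on the problem, $R$, $c_0$ and $u_0$. If a control $u_*$ has distinct one-sided limits at some $\tau\in(0,T)$, then $\|u_N-u_*\|\ge C'S_N^{-1/2}$, where $C'>0$ depends only on $C$ and $u_*$.*

*Proof.* Fix $k$, and put $c=c_{k+1}$ and $(\xi,v)=z_k[c]$. This point lies between $z_k$ and $z_{k+1}$, so its norm is less than $R$. Below, $C$ denotes various constants with the stated dependence.

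**1. Optimality conditions.** Let $\Lambda(x,\dot x,u,t)$ be the convex integrand of $Q_{k,c}$. Its directional derivatives define a continuous sublinear functional on $L^1$:

$$
I(w)=\int_0^T\Lambda'(\xi,\dot\xi,v,t;w(t))\,dt .
$$

By minimality and dominated convergence, $I\ge0$ on the subspace of triples $(h,\dot h,g)$ with $(h,g)\in X$ and $h(0)=h(T)=0$. The Hahn–Banach theorem gives a linear functional, represented by $(\pi_x,\pi,\pi_u)\in L^\infty$, that is majorised by $I$ and vanishes on this subspace. Testing the majorisation with rational vectors multiplied by indicators of measurable sets shows that $(\pi_x,\pi,\pi_u)\in\partial\Lambda(\xi,\dot\xi,v,t)$ a.e. The vanishing property means that $\pi_u=0$ and $\dot\pi=\pi_x$.

By the sum and maximum rules for subdifferentials, $|\pi_x|\le Cc$ and $\pi^{(i)}=c(1-2\theta_i)$, where $\theta_i\in[0,1]$ is the weight of the second entry of the $i$th maximum. Hence $\operatorname{Lip}(\theta_i)\le C$. The equality $\pi_u=0$ reads

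$$
(A_0+cA)(v-u_k)=-(A_0-B_0)u_k-c\,\zeta,
$$

where

$$
\zeta=\frac{a_0(\xi,t)-b_0(x_k,t)}{c}+\sum_{i=1}^n\Big[\theta_i\big(a_i(\xi,t)-b_i(x_k,t)\big)+(1-\theta_i)\big(b_i(\xi,t)-a_i(x_k,t)\big)\Big].
$$

In particular, $\operatorname{Lip}(\zeta)\le C$, however large $c$ is.

**2. Growth of the Lipschitz constant.** Put $W_k=A+A_0/c_k$ and $D=(A_0+cA)^{-1}(A_0-B_0)$. Then

$$
u_{k+1}=u_k-(1+\alpha_k)Du_k-(1+\alpha_k)W_{k+1}^{-1}\zeta .
$$

The matrix $D$ is self-adjoint for the inner product defined by $W_{k+1}$. The spectrum of $(1+\alpha_k)D$ lies in $[0,2]$, because

$$
0\preceq(1+\alpha_k)(A_0-B_0)\preceq2(A_0+cA).
$$

Let $L_k$ be the Lipschitz constant of $u_k$ for the norm defined by $W_k$. Since $A\preceq W_{k+1}\preceq W_k$, we get $L_{k+1}\le L_k+C(1+\alpha_k)$. Summation proves the first claim.

**3. Approximation of a jump.** There is $\delta>0$ such that $|u_*(t+h)-u_*(t)|\ge\delta$ for all small $h>0$ and $t\in(\tau-h,\tau)$. Take $h=\epsilon/S_N$, with $\epsilon$ so small that also $\operatorname{Lip}(u_N)h\le\delta/2$. Then $w=u_N-u_*$ satisfies $|w(t)|+|w(t+h)|\ge\delta/2$ on $(\tau-h,\tau)$. Therefore $\|w\|^2\ge h\delta^2/8$. ∎

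## 4 Sharp rates for minimum energy problems

We now turn to a class in which the subproblems always have solutions and no boundedness assumption is needed:

$$
\begin{aligned}
&\text{minimise}\quad y(T)\quad\text{subject to}\quad \dot y=\tfrac12|u|^2,\qquad \psi(t)-\langle b,x(t)\rangle\le0,\\
&\dot x=\mathcal A(t)x+\mathcal B(t)u,\qquad x(0)=x^0,\qquad \mathcal Cx(T)=x^T,\qquad y(0)=0 .
\end{aligned}\tag{$\mathcal M$}
$$

The matrices $\mathcal A,\mathcal B$ are essentially bounded, $\mathcal C$ may be zero, and $\psi$ is Lipschitz continuous. Now $z=(x,y,u)$. As suggested in [12], the linear equalities of the second line define $X_0$. For the remaining equation we use the decomposition $G=\frac12|u|^2$, $H=0$.

Let $U\subseteq L^2$ be the affine subspace of controls that satisfy the terminal condition. For $u\in U$ with trajectory $x$, put

$$
\Xi[u]=\psi-\langle b,x\rangle,\qquad f(u)=\tfrac12\|u\|^2,\qquad P(u)=\int_0^T[\Xi[u]]_+\,dt .
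$$

The following assumption is in force for the rest of the paper.

**Assumption 2.** One has $c_0>1$, and there is $\tilde u\in U$ with $\Xi[\tilde u]<0$ on $[0,T]$ (Slater's condition).

For $c<1$ the function $J+c\varphi$ is unbounded below, while for $c\ge1$ it is nonnegative.

Write $U=\bar u+U_0$, where $U_0$ is a linear subspace and $\bar u\perp U_0$. Thus, $\bar u$ is the optimal control when the state constraint is dropped. Define $K\colon U_0\to C[0,T]$ by $\Xi[u+w]=\Xi[u]-Kw$. This is an integral operator with a bounded kernel, and $U_0^\perp$ consists of bounded functions. Hence $K^*$ maps finite measures into $U_0\cap L^\infty$.

By the convex multiplier rule, the unique optimal control is $u_*=\bar u+K^*\mu_*$, where $\mu_*\ge0$ is a finite measure concentrated on $\{\Xi[u_*]=0\}$. Expanding the square gives the standard identity (cf. [15])

$$
f(u)-f(u_*)+\int\Xi[u]\,d\mu_*=\tfrac12\|u-u_*\|^2\qquad\forall u\in U. \tag{1}
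$$

We denote $e_k=\|u_k-u_*\|$. By (1), a lower bound on $e_k$ is also a lower bound on a weighted sum of the energy error and the maximal constraint violation.

### 4.1 Solution of the subproblems

**Lemma 1.** *For $c>1$ the point $z_k[c]$ exists and is unique. Its control $v$ minimises*

$$
f(u)+\tfrac{c-1}4\|u-u_k\|^2+cP(u) \tag{2}
$$

*on $U$. With $\beta=(c-1)/(c+1)$, it is characterised by*

$$
v-\bar u=\beta(u_k-\bar u)+(1+\beta)K^*\lambda, \tag{3}
$$

*where $0\le\lambda\le1$, $\lambda=1$ on $\{\Xi[v]>0\}$, and $\lambda=0$ on $\{\Xi[v]<0\}$. Furthermore, with $d=v-u_k$, one has $\dot y=\frac12|v|^2-\frac14|d|^2$ and*

$$
J(z_k[c])=f(v)-\tfrac14\|d\|^2,\qquad \Gamma_k(z_k[c])=\varphi(z_k[c])=P(v)+\tfrac14\|d\|^2, \tag{4}
$$

$$
Q_{k,c}(z)\ge Q_{k,c}(z_k[c])+\tfrac{c+1}4\|u-v\|^2\qquad\forall z\in X_0. \tag{5}
$$

*Proof.* Put $\rho=\dot y-\frac12|u|^2+\frac14|u-u_k|^2$. Since $G^k=\frac12|u|^2-\frac12|u-u_k|^2$, we have

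$$
\max\{\dot y-G^k,\ G-\dot y\}=|\rho|+\tfrac14|u-u_k|^2 .
$$

Therefore $Q_{k,c}$ is the sum of (2) and $\int_0^T(\rho+c|\rho|)\,dt$. The last integral is minimal exactly when $\rho=0$. Function (2) is continuous and strongly convex with modulus $(c+1)/2$. Its necessary and sufficient optimality condition is

$$
(v-\bar u)+\tfrac{c-1}2(v-u_k)=cK^*\lambda .
$$

This is (3), and it shows that $v\in L^\infty$. Relations (4) and (5) follow. ∎

### 4.2 Two-sided estimates

Two quantities measure how well the multiplier can be approximated by densities bounded by $M$:

$$
E(M)=\inf_{\|\mu\|_\infty\le M}\|K^*(\mu-\mu_*)\|,
$$

$$
\Delta(M)=\inf_{0\le\mu\le M}\Big(\tfrac12\|K^*(\mu-\mu_*)\|^2+\int_0^T\mu\,|\Xi[u_*]|\,dt\Big).
$$

**Theorem 2.** *For the problem $(\mathcal M)$ the following statements hold.*

1. *Every run with $u_0=\bar u$ and $\alpha_k\le c_{k+1}$ for all $k$ satisfies $e_N\ge E(2S_N)$.*
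2. *Every run without line search satisfies*
$$
(c_k+1)e_k^2\le(c_k-1)e_{k-1}^2+4\Delta(c_k)\qquad\forall k\ge1. \tag{6}
$$
3. *One has $\Delta(M)=O(M^{-1})$ as $M\to\infty$. If $\Delta(M)=O(M^{-\gamma})$ with $1\le\gamma<4$, then a run without line search and with $c_k=1+k/2$ for $k\ge1$ satisfies $e_N=O(N^{-\gamma/2})$.*

*Proof.* **Part 1.** By (3), $u_k=\bar u+K^*\mu_k$, where $\mu_0=0$ and

$$
\mu_{k+1}=(1-\tau_k)\mu_k+\tau_kc_{k+1}\lambda_k,\qquad \tau_k=\frac{2(1+\alpha_k)}{c_{k+1}+1}\in(0,2],\qquad 0\le\lambda_k\le1 .
$$

Hence $\|\mu_{k+1}\|_\infty\le\|\mu_k\|_\infty+2(1+\alpha_k)$, and $\|\mu_N\|_\infty\le2S_N$.

**Part 2.** Let $0\le\mu\le c$ and $u=u_*+w\in U$. Then

$$
\begin{aligned}
f(u)+cP(u)&\ge f(u)+\int_0^T\mu\,\Xi[u]\,dt\\
&=f(u_*)+\tfrac12\|w\|^2+\langle K^*(\mu_*-\mu),w\rangle-\int_0^T\mu\,|\Xi[u_*]|\,dt .
\end{aligned}
$$

Minimising in $w$ and then optimising in $\mu$ gives $f+cP\ge f(u_*)-\Delta(c)$ on $U$. Now compare the values of (2) at $u_*$ and at its minimiser $v$. Strong convexity yields

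$$
f(u_*)+\tfrac{c-1}4e_k^2\ge f(u_*)-\Delta(c)+\tfrac{c+1}4\|v-u_*\|^2,
$$

which proves (6).

**Part 3.** We may assume that $m_*=\mu_*([0,T])>0$. Divide $[0,T]$ into $\lfloor MT/m_*\rfloor$ equal intervals, and spread the $\mu_*$-mass of each interval uniformly over it. The resulting density $\mu$ is at most $M$, and mass is moved by a distance $O(1/M)$. Since $|Kw(t)-Kw(t')|\le C|t-t'|^{1/2}\|w\|$, we get $\|K^*(\mu-\mu_*)\|^2=O(1/M)$. The function $\Xi[u_*]$ is Lipschitz continuous and vanishes on the support of $\mu_*$, so the second term in $\Delta(M)$ is $O(1/M)$ as well.

For $c_k=1+k/2$, inequality (6) becomes $(k+4)e_k^2\le ke_{k-1}^2+8\Delta(c_k)$. Multiply it by $(k+1)(k+2)(k+3)$ and sum over $k$. This gives

$$
(N+1)^4e_N^2\le24e_0^2+8\sum_{k=1}^N(k+2)^3\Delta(c_k)=O(N^{4-\gamma}).\qquad∎
$$

### 4.3 Two examples

Consider the following instances of $(\mathcal M)$ with $T=1$ and a scalar control:

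$$
\dot x=u,\qquad x(0)=0,\qquad x(t)\ge2t-1; \tag{$\mathcal M_1$}
$$

$$
\ddot x=u,\qquad x(0)=x(1)=0,\qquad \dot x(0)=-\dot x(1)=1,\qquad x(t)\le\tfrac19 . \tag{$\mathcal M_2$}
$$

Both satisfy Slater's condition. The second is the Bryson–Denham problem, whose solution is classical [4]; see also [15].

**Theorem 3.** *Every run with $u_0=\bar u$ and $\alpha_k\le c_{k+1}$ for all $k$ satisfies, for $N\ge1$,*

$$
e_N\ge(6S_N)^{-1/2}\quad\text{for }(\mathcal M_1),\qquad e_N\ge CS_N^{-3/2}\quad\text{for }(\mathcal M_2),
$$

*where $C>0$ is an absolute constant. Without line search and with $c_k=1+k/2$ for $k\ge1$, one has $e_N=O(N^{-1/2})$ for $(\mathcal M_1)$ and $e_N=O(N^{-3/2})$ for $(\mathcal M_2)$.*

*Proof.* For $(\mathcal M_1)$ we have $\bar u=0$, $u_*\equiv1$, $K^*\mu(t)=\mu([t,1])$, and $\mu_*$ is the unit mass at $t=1$. If $|\mu|\le M$, then $K^*\mu(t)\le M(1-t)$. Hence for $M\ge1$

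$$
E(M)^2\ge\int_0^{1/M}(1-Ms)^2\,ds=\frac1{3M}.
$$

Both claims for $(\mathcal M_1)$ now follow from Theorem 2.

For $(\mathcal M_2)$, the space $U_0^\perp$ consists of affine functions and $\bar u\equiv-2$. Integration by parts shows that $w=K^*\mu$ is the solution of $\ddot w=-\mu$ that lies in $U_0$. Put

$$
x_*=\tfrac19\big(1-[1-3t]_+^3-[3t-2]_+^3\big),\qquad u_*=\ddot x_*=-6[1-3t]_+-6[3t-2]_+ .
$$

This pair is feasible. The measure $\mu_*=-\ddot u_*$ consists of two atoms of mass 18 at the contact points $1/3$ and $2/3$. Thus $u_*=\bar u+K^*\mu_*$ is optimal.

Fix a smooth function $\phi$ supported in $(-1,1)$ with $0\le\phi\le\phi(0)=1$. For $M\ge3$ put $\phi_M(t)=\phi(M(t-\frac13))$. If $|\mu|\le M$ and $w=K^*(\mu-\mu_*)$, then

$$
M^{3/2}\|\ddot\phi\|_{L^2(\mathbb R)}\|w\|\ge\int_0^1w\,\ddot\phi_M\,dt=18-\int_0^1\mu\,\phi_M\,dt\ge16 .
$$

Since $E$ is nonincreasing, it follows that $E(M)\ge CM^{-3/2}$ for all $M\ge2$.

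For $M\ge54$, let $\mu=M$ on the two intervals of radius $9/M$ centred at $1/3$ and $2/3$, and let $\mu=0$ elsewhere. On each interval, $\mu-\mu_*$ has zero mass and zero first moment. Its second primitive therefore vanishes outside these intervals and is $O(1/M)$ on them. Up to sign, $K^*(\mu-\mu_*)$ is the projection of this primitive onto $U_0$, so its squared norm is $O(M^{-3})$. Also, $|\Xi[u_*]|=\frac19-x_*=O(M^{-3})$ on the two intervals. Hence $\Delta(M)=O(M^{-3})$, and Theorem 2 applies. ∎

**Remark 1.** A different decomposition of the form $G=\frac12u^2+H(u)$, with $H$ convex and differentiable, does not help in $(\mathcal M_1)$. It adds $c\int_0^1(H-H^k)\,dt$ to (2). With $\omega(u)=u+2H'(u)-2H'(0)$, the optimality condition becomes

$$
\omega(v)+v/c=\omega(u_k)-u_k/c+2K^*\lambda .
$$

Since $\omega(u)$ has the sign of $u$ and $|\omega(u)|\ge|u|$, we get $|\omega(v)|\le|\omega(u_k)|+2(1-t)$. A run from $u_0=0$ without line search thus satisfies $|u_N(t)|\le2N(1-t)$, and again $e_N\ge(6N)^{-1/2}$.

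**Remark 2.** After discretisation the bound appears as mesh dependence. Restrict the controls in $(\mathcal M_1)$ to be constant on each of $\nu$ equal intervals. The solution is still $u_*\equiv1$, and $K^*\mu$ is replaced by its averages over the intervals. For the runs in Theorem 3, Part 1 of the proof of Theorem 2 gives $|u_N|\le S_N/\nu$ on the last interval. Hence $\|u_N-u_*\|_\infty\le1/2$ requires $S_N\ge\nu/2$.

## 5 Behaviour of the steering rules

A linearly growing penalty parameter is optimal in order for $(\mathcal M_1)$. The steering rules increase it so fast that the iterates stop short of the solution.

**Theorem 4.** *Consider any steered run without line search for $(\mathcal M_1)$ with $z_0=0$ and $c_0>1$. Then $\sum_k1/c_k<\infty$, and $\{z_k\}$ converges in $X$ to a feasible point whose control is continuous and vanishes at $t=1$. This point is not locally optimal. It is not critical in the sense of [12] either: for no $c>1$ does it minimise the majorant constructed at this point.*

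In this section we reverse time and write all functions in the variable $s=1-t$. The constraint function becomes

$$
g[u](s)=1-2s-\int_s^1u(\sigma)\,d\sigma,
$$

and $K^*\mu(s)=\int_0^s\mu\,d\sigma$. We put $g_k=g[u_k]$.

Say that $u$ has *contact point* $h\in(0,\frac12]$ if $u$ is continuous and nondecreasing, $u(0)=0$, and $g[u](h)=0$. In this case $g[u]$ is convex, $g[u]'=u-2$ and $g[u](1)=-1$. Consequently,

$$
g[u]<0\ \text{ on }(h,1],\qquad -2\le g[u]'\le-1\ \text{ on }[0,h]. \tag{7}
$$

Define

$$
\delta(c,h)=ch(1-h)-(1-2h),\qquad 0\le h\le\tfrac12 .
$$

For small $h$ this is approximately the excess of the mass $ch$ of the subproblem's multiplier over the mass of $\mu_*$. Since $\partial_h\delta=2+c(1-2h)>0$, the function $\delta(c,\cdot)$ has a unique zero $\bar h(c)\in(0,\frac12)$. This zero decreases in $c$.

**Lemma 2.** *Each $u_k$ has a contact point $h_k>\bar h(c_k)$. For every $c\ge c_k$, the control $v$ of $z_k[c]$ has a contact point $h\in(\bar h(c),h_k)$, and*

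$$
v=\beta u_k+(1+\beta)\min\{s,h\},\qquad (c-1)g_k(h)=2\delta(c,h), \tag{8}
$$

$$
0<\delta(c,h)\le(c-1)(h_k-h)\le2\delta(c,h). \tag{9}
$$

*Proof.* The first claim holds for $k=0$ with $h_0=1/2$. Suppose that it holds for some $k$. The function $(c-1)g_k-2\delta(c,\cdot)$ is positive at $\bar h(c)$ and negative at $h_k$, so it has a zero $h$ between these points. Define $v$ by (8). Then $v$ is continuous and nondecreasing, $v(0)=0$, and

$$
(c+1)\,g[v](h)=(c-1)g_k(h)-2\delta(c,h)=0 .
$$

Thus $h$ is a contact point of $v$. By (7), condition (3) holds with $\lambda$ equal to the indicator of $[0,h]$, so $v$ is the control of $z_k[c]$. Inequalities (9) follow from $h_k-h\le g_k(h)\le2(h_k-h)$. Taking $c=c_{k+1}$ completes the induction. ∎

We also need an explicit form of (R2). Put $r_0=0$ and $r_k=\frac14\|u_k-u_{k-1}\|^2$. By (4), $J(z_k)=f(u_k)-r_k$ and $\varphi(z_k)=P(u_k)+r_k$. With $d=v-u_k$ we obtain

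$$
\begin{aligned}
\mathcal J&:=J(z_k[c])-J(z_k)=\langle u_k,d\rangle+\tfrac14\|d\|^2+r_k,\\
\mathcal D&:=Q_{k,c}(z_k)-Q_{k,c}(z_k[c])=(c-1)r_k+\tfrac{c+1}4\|d\|^2+c\int_h^{h_k}g_k\,ds .
\end{aligned}\tag{10}
$$

The second equality holds because $v$ also minimises the quadratic function obtained from (2) by replacing $P(u)$ with $\int_0^hg[u]\,ds$. By (7), the last integral in (10) is at most $(h_k-h)^2$. Finally,

$$
c\big(\varphi(z_k)-\Gamma_k(z_k[c])\big)=\mathcal D+\mathcal J,\qquad \Theta_k(c)=(1-\eta_2)\mathcal D-\eta_2\mathcal J . \tag{11}
$$

*Proof of Theorem 4.* We divide the proof into five steps.

**1. The penalty parameter is unbounded.** Otherwise $c_k=c$ for all large $k$. Put $\bar h=\bar h(c)$, $\beta=(c-1)/(c+1)$ and $a=2+c(1-2h_1)>2$. For large $k$, (9) gives

$$
a(h_{k+1}-\bar h)\le\delta(c,h_{k+1})\le(c-1)(h_k-h_{k+1}).
$$

Hence $h_k-\bar h=O(\tilde\beta^k)$ with $\tilde\beta=(c-1)/(c-1+a)<\beta$. By (8), the function $\hat u=c\min\{s,\bar h\}$ satisfies

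$$
u_{k+1}-\hat u=\beta(u_k-\hat u)+O(\tilde\beta^k)
$$

uniformly in $s$. Therefore $\|u_k-\hat u\|=O(\beta^k)$. It follows that $r_k=O(\beta^{2k})$ and, by (10), $\mathcal D=O(\beta^{2k})$.

On $[0,h_k]$ we have $u_k=m_ks$, where $m_0=0$ and

$$
c_k-m_k=\frac{c_k-1}{c_k+1}(c_k-m_{k-1}).
$$

Thus $m_k<c_k$ for all $k$, and $m_k=c-\epsilon\beta^k$ for large $k$ with some $\epsilon>0$. Integration by parts gives

$$
P(u_k)=\int_0^{h_k}s(2-u_k)\,ds=h_k^2-\tfrac13m_kh_k^3 .
$$

Consequently,

$$
\varphi(z_k)-\varphi(z_{k+1})=\tfrac13\epsilon(1-\beta)\bar h^3\beta^k+o(\beta^k).
$$

So $\Theta_k(c)=\mathcal D-\eta_2c\,(\varphi(z_k)-\varphi(z_{k+1}))<0$ for large $k$, contrary to (R2). This proves that $c_k\to\infty$.

Since $\delta(c,h)\ge ch/2-1$, inequalities (9) also give

$$
h_{k+1}\le2(h_k-h_{k+1})+2/c_{k+1}. \tag{12}
$$

The sequence $\{h_k\}$ decreases, so $h_k\to0$.

**2. Asymptotic form of the test.** In Steps 2–4 we suppose that $\sum_k1/c_k=\infty$ and derive a contradiction. By (6),

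$$
e_k^2\le(1-\tau_k)e_{k-1}^2+2\tau_k\Delta(c_k),\qquad \tau_k=\frac2{c_k+1}.
$$

Here $\sum_k\tau_k=\infty$ and $\Delta(c_k)\to0$. Therefore $\|u_k-1\|\to0$.

Let $c\ge c_k$, let $h$ and $d$ be as above, and write $\delta=\delta(c,h)$ and $\delta_k=\delta(c_k,h_k)$. Below, $o(1)$ refers to $k\to\infty$ and is uniform in $c$. We have

$$
\tfrac{c+1}2d=c\min\{s,h\}-u_k,\qquad ch=\frac{1+\delta-2h}{1-h},\qquad \|c\min\{s,h\}-ch\|\le ch^{3/2}.
$$

Since $h<h_k\to0$, it follows that

$$
\big\|\tfrac{c+1}2d-\delta\big\|=o(1)(1+\delta). \tag{13}
$$

Applied to the preceding iteration, this gives $c_k\sqrt{r_k}\le\delta_k+o(1)(1+\delta_k)$.

Take $k$ so large that $c_k\ge7$ and $h_k\le1/4$. By (9),

$$
\delta(c,h_k)\le\delta+(c+2)(h_k-h)\le4\delta .
$$

On the other hand, $\delta(c,h_k)=\frac c{c_k}\delta_k+(\frac c{c_k}-1)(1-2h_k)$. Hence

$$
\frac c{c_k}\,\delta_k+\frac12\Big(\frac c{c_k}-1\Big)\le4\delta . \tag{14}
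$$

For $\delta\le1$ we conclude that $c\sqrt{r_k}\le4\delta+o(1)$. Inserting this estimate, (9) and (13) into (10), we obtain

$$
c\mathcal J=2\delta+o(1),\qquad 0\le c\mathcal D\le21\delta^2+o(1)\qquad\text{whenever }\delta\le1. \tag{15}
$$

**3. The numbers $\delta_k$ tend to zero.** Put $\delta_*=\eta_2/21$. By (11) and (15), $c\,\Theta_k(c)\le-\eta_2\delta+o(1)$ whenever $\delta\le\delta_*$. Since $\Theta_k(c_{k+1})\ge0$, there are numbers $\epsilon_k\to0$ such that for all large $k$

$$
\text{either}\quad\delta_{k+1}\le\epsilon_k\quad\text{or}\quad\delta_{k+1}>\delta_* .
$$

By (14), $\delta_{k+1}\ge\delta_k/4$. So if $\delta_k>\delta_*$ for one sufficiently large $k$, then the same holds for all later indices. In that case (9) gives $\delta_*/c_{k+1}\le h_k-h_{k+1}$ for all large $k$, which contradicts $\sum_k1/c_k=\infty$. Hence $\delta_k\to0$.

**4. No increase of the parameter can be accepted.** By Step 1 there are arbitrarily large $k$ with $c':=c_{k+1}>c:=c_k$. Fix such $k$. Mark the quantities corresponding to $c'$ by a prime, and put $\gamma=\Gamma_k(z_k[c])$ and $\gamma'=\Gamma_k(z_k[c'])$.

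We have $P(v)\le h_k^2$ and $\|d\|\le2h_k+2\|u_k\|/c_k$, so $\gamma\le\varepsilon_\varphi$ for large $k$. Thus (R1) is not used, and

$$
\Theta_k(c)<0\le\Theta_k(c'). \tag{16}
$$

The second equality in (8) can be written as

$$
\frac1{c-1}=\frac{2h(1-h)-g_k(h)}{2(1-3h+h^2)} .
$$

By (7), for large $k$ the right-hand side is a $3$-Lipschitz function of $h\in[0,h_k]$. Hence $|h-h'|\ge(c'-c)/(3cc')$. Evaluating $g[v]-g[v']$ at $\min\{h,h'\}$ and using (7) gives

$$
\|v-v'\|\ge\|g[v]-g[v']\|_\infty\ge|h-h'| .
$$

Adding two instances of (5) yields $(c'-c)(\gamma-\gamma')\ge\frac c2\|v-v'\|^2$. Together, these estimates give

$$
c(\gamma-\gamma')\ge\frac{c'-c}{18c'^2}.
$$

Next, $\mathcal J'-\mathcal J\ge c(\gamma-\gamma')$ by the minimality of $z_k[c]$. Also, $\Theta_k(c)=(1-\eta_2)c(\varphi(z_k)-\gamma)-\mathcal J$ by (11), and likewise for $c'$. Therefore

$$
\begin{aligned}
\Theta_k(c')-\Theta_k(c)&\le(1-\eta_2)(c'-c)(\varphi(z_k)-\gamma')-\eta_2c(\gamma-\gamma')\\
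&\le\frac{c'-c}{c'^2}\Big[(1-\eta_2)\,c'(\mathcal D'+\mathcal J')-\frac{\eta_2}{18}\Big].
\end{aligned}
$$

Since $\delta'=\delta_{k+1}\to0$, (15) shows that the bracket is negative for large $k$. This contradicts (16). Thus $\sum_k1/c_k<\infty$.

**5. The limit point.** By (12), $\sum_kh_k<\infty$. From (8),

$$
\|u_k\|_\infty\le2\sum_jh_j,\qquad \|u_{k+1}-u_k\|_\infty\le2h_{k+1}+2\|u_k\|_\infty/c_{k+1}.
$$

Hence $u_k$ converges uniformly to a continuous function $u_\infty$ that vanishes at $s=0$, that is, at $t=1$. By Lemma 1, $\dot y_k\to\frac12u_\infty^2$ uniformly. Moreover, $g_k\le2h_k\to0$. So $z_k$ converges in $X$ to a feasible point.

Since $u_\infty\ne u_*$, we have $f(u_*)<f(u_\infty)$. The segment from $u_\infty$ to $u_*$ consists of feasible controls, and by convexity $f$ has a negative derivative along it at $u_\infty$. Hence the limit is not locally optimal. Function (2), with $u_\infty$ in place of $u_k$, has the same negative derivative. By Lemma 1 the limit is not critical. ∎

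**Remark 3.** It is not essential that the contact occurs at an end-point. Consider the problem with $T=2$, $\dot x=u$, $x(0)=x(2)=0$ and $x(t)\ge1-2|t-1|$. By uniqueness in Lemma 1, runs from zero are symmetric about $t=1$. On $[0,1]$ they are runs for $(\mathcal M_1)$, with all functionals and tolerances halved. So the rate $N^{-1/2}$ is again optimal, and steered runs without line search converge to a continuous control instead of $u_*=\operatorname{sign}(1-t)$.

## 6 The choice of the penalty term

Let us keep the $L_1$ penalty for the equation $\dot y=\frac12|u|^2$, but replace $P$ by

$$
P_\infty(u)=\max_{t\in[0,T]}[\Xi[u](t)]_+ .
$$

Exactness of such a penalty under Slater's condition is known [10]. The proof that the parameter stays bounded follows the usual comparison with the feasibility subproblem (cf. [7, 11]).

**Theorem 5.** *For the problem $(\mathcal M)$ with the penalty $P_\infty$, let $c_0>\max\{1,\mu_*([0,T])\}$. Then every steered run without line search has $\bar c:=\sup_kc_k<\infty$, and*

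$$
e_N^2\le\Big(\frac{\bar c-1}{\bar c+1}\Big)^Ne_0^2 .
$$

*Proof.* The proof of Lemma 1 applies to $P_\infty$, with $\lambda$ now a nonnegative measure of mass at most one. By (1), $f+cP_\infty\ge f(u_*)$ for $c\ge c_0$. As in the proof of (6), the control $v$ of $z_k[c]$ therefore satisfies

$$
(c+1)\|v-u_*\|^2\le(c-1)e_k^2 .
$$

All these controls thus lie in a fixed ball, and it remains to bound $c_k$.

Write $\varphi_k=\varphi(z_k)$ and $P_k=P_\infty(u_k)\le\varphi_k$. Moving $u_k$ towards the Slater point $\tilde u$ gives a feasible control $w_k$ with $\|w_k-u_k\|\le LP_k$, where $L$ does not depend on $k$. The function $\Gamma_k$ attains its minimum at a point $\hat z$ with $\rho=0$, whose control $\hat u$ minimises $P_\infty+\frac14\|\cdot-u_k\|^2$. Comparison with $w_k$ gives $\|\hat u-u_k\|\le LP_k$. Hence

$$
J(\hat z)-J(z_k)\le f(\hat u)-f(u_k)+\varphi_k\le C\varphi_k .
$$

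The numbers $P_k$ are bounded. So for a fixed small $\tau>0$, comparison with $u_k+\tau(w_k-u_k)$ gives

$$
\Gamma_k^*\le(1-\tau)P_k+\tfrac14\tau^2L^2P_k^2\le(1-\tfrac\tau2)P_k .
$$

Thus $\gamma_k:=\varphi_k-\Gamma_k^*\ge\tau\varphi_k/2$. From $Q_{k,c}(z_k[c])\le Q_{k,c}(\hat z)$ we now obtain

$$
Q_{k,c}(z_k)-Q_{k,c}(z_k[c])\ge\Big(c-\frac{2C}\tau\Big)\gamma_k,\qquad \Gamma_k(z_k[c])\le\Gamma_k^*+\frac{C'}c,
$$

with constants independent of $k$ and $c$.

Since $\varphi_k-\Gamma_k(z_k[c])\le\gamma_k$, the first inequality shows that (R2) holds for all $c$ above a fixed threshold. Suppose that (R1) is used and $c_k\ge2C'/\varepsilon_\varphi$. The second inequality gives $\varphi_k\ge\Gamma_k^*\ge\varepsilon_\varphi/2$, so $\gamma_k\ge\tau\varepsilon_\varphi/4$. Then

$$
\varphi_k-\Gamma_k(z_k[c_k])\ge\gamma_k-C'/c_k\ge\eta_1\gamma_k
$$

once $c_k$ exceeds another fixed threshold. Above both thresholds the parameter is never increased. ∎

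**Remark 4.** Linear convergence is lost if the dynamics are penalised in $L_\infty$. Take $T=1$, $\dot x=u$, $x(0)=0$ and $x(t)\ge-1$, so that $u_*=0$. Start from $u_0=1-t$ and use no line search. Minimisation in $y$ reduces the subproblem to that of minimising $f(u)+\frac{c-1}4\|u-u_k\|_\infty^2$ plus the state penalty. In either norm, the state penalty vanishes on nonnegative controls.

For $u_k\ge0$, the best control within uniform distance $\epsilon$ of $u_k$ is $[u_k-\epsilon]_+$. Hence $u_k=[h_k-t]_+$, where $h_0=1$ and $h_{k+1}^2=(c_{k+1}-1)(h_k-h_{k+1})$. It follows that

$$
\frac1{h_{k+1}}-\frac1{h_k}\le\frac1{c_0-1},\qquad e_N^2=\frac{h_N^3}3\ge\frac13\Big(1+\frac N{c_0-1}\Big)^{-3}
$$

for every penalty sequence. Together with Theorem 3, this shows that, without line search, only the combination of $L_1$ and $L_\infty$ used in Theorem 5 gives linear convergence for all problems $(\mathcal M)$ and all initial guesses.

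## 7 Conclusions

In minimum energy problems in Mayer form, the $L_1$ penalty DCA builds up the multiplier of a state constraint at a bounded speed, whatever the penalty parameters are. This gives the optimal rates $N^{-1/2}$ in the worst case and $N^{-3/2}$ for the Bryson–Denham problem, for the initial guess and the bounded line search steps specified above. A linearly growing parameter attains both rates, whereas the steering rules can lead to a feasible non-critical point. With a large enough initial parameter and no line search, an $L_\infty$ penalty on the state constraint alone removes both difficulties in this class.

Some cases are not covered. The lower bounds depend on the line search through $S_N$, so they do not exclude acceleration by unbounded trial steps. Theorem 1 requires a decomposition of the dynamics that is strongly convex in the control, which is not the case for the train example in [12]. Finally, we do not know whether the failure in Theorem 4 persists when the line search is used.
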